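# Hardness of Learning Sigmoid Belief Networks with a Single Layer of Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that sigmoid belief networks with independent latent bits and a single layer of weights cannot be learned in polynomial time unless noisy parities can. This holds for every constant total variation error below one, even with unbiased latent bits and non-negative weights of polynomial size, and even if the learner may return an arbitrary sampler or evaluator. When the latent bits have unknown biases, learning remains hard with the weights given. In that case networks of size $N$ also have statistical query complexity $2^{N^{\Omega(1)}}$, unconditionally.

## 1 Introduction

Several generative models that pass independent random variables through one layer of simple units can be learned efficiently. They include layers of OR gates or parity gates of bounded fan-in (Kearns et al., 1994), noisy-or networks under structural conditions (Halpern and Sontag, 2013; Arora et al., 2017), and well-conditioned rectifier layers with Gaussian inputs and non-negative biases (Wu et al., 2019).

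We consider the sigmoid belief network of Neal (1992) in its smallest form. A vector of independent latent bits is drawn, and each visible bit then responds to one weighted sum of them. Polynomially many samples suffice to estimate the visible distribution. Can this be done in polynomial time? To our knowledge the question has been open, also for the deterministic limit of the model, a threshold circuit of depth one. We show that the answer is no, under the standard assumption that learning parity with noise (LPN) is hard. The learner fails even if it only has to produce some efficient sampler whose distribution overlaps the target in one percent of its mass.

Earlier lower bounds concern other models. Kearns et al. (1994) ruled out learning evaluators for probabilistic automata under LPN, and learning samplers for general circuits given pseudorandom functions. Chen et al. (2022) proved superpolynomial statistical query bounds for rectifier generators with a hidden layer between the latent and the visible variables. Among undirected models, Bresler et al. (2019) reduced sparse noisy parity to learning restricted Boltzmann machines, and Risteski and Vuong (2026) showed that learning to sample from Ising models is hard.

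For our model, a first bound can be read off from the result of Montúfar (2015) that $2^k-1$ latent bits and a fixed layer approximate every distribution on $k$ bits. Planting a parity on $\log_2N$ of $N$ visible bits gives a statistical query bound of $N^{\Omega(\log N)}$, with exponentially large weights of both signs. We raise this to $2^{N^{\Omega(1)}}$ with small non-negative weights, and we obtain hardness for all algorithms from ordinary LPN.

Section 2 defines the model and the learning problem, and Section 3 states the theorems. Section 4 shows how sums of independent bits can carry a secret linear code. Section 5 builds the hard networks, and Section 6 proves the lower bounds. Section 7 lists some remaining questions.

## 2 Settings

We write $[k]=\{1,\dots,k\}$ and $\mathrm{TV}$ for total variation distance. A *fair bit* is uniform on $\{0,1\}$.

### 2.1 Sigmoid Belief Networks

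Let $\sigma(a)=1/(1+e^{-a})$.

**Definition 1.** A *network* is given by a weight matrix $W$, visible biases $c$, and latent biases $c'$. Its latent bits are independent, with $\Pr(z_j=1)=\sigma(c'_j)$. Given $z$, its visible bits are independent, with
$$\Pr(x_i=1\mid z)=\sigma\big((Wz+c)_i\big).$$
It represents the law of $x$. It has *size* $N$ if each layer has at most $N$ units and all parameters have absolute value at most $N$. It is *monotone* if $W\ge0$, and it has a *uniform prior* if $c'=0$.

### 2.2 Learning a Distribution

Following Kearns et al. (1994), we admit two descriptions of a distribution $\hat p$. A *sampler* is a circuit whose output on fair bits has law $\hat p$. An *evaluator* is a circuit that computes $\hat p(x)$ from $x$.

**Definition 2.** Let $0<\varepsilon<1$. An *$\varepsilon$-learner* for a class of networks receives $N$ and independent samples from the distribution $p$ of a network of size $N$ in the class. With probability at least $1/2$, it returns a sampler or an evaluator for a distribution $\hat p$ with $\mathrm{TV}(p,\hat p)\le1-\varepsilon$.

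Small $\varepsilon$ makes the task easier. The running time bounds both the number of samples and the size of the returned circuit. A learner that returns a network is covered, since networks can be sampled efficiently up to negligible error.

A *statistical query* learner (Kearns, 1998) sees no samples. It submits functions $f$ with values in $[-1,1]$ and receives $\mathbb E_pf$ up to an adversarial error bounded by its tolerance. We allow it unlimited computation and any description of $\hat p$.

The number of samples is not an obstacle to learning.

**Proposition 3.** *With unlimited computation, networks of size $N$ can be learned to total variation error $\delta$ from $O(\delta^{-2}N^2\log(N/\delta))$ samples.*

**Proof.** Changing every parameter by at most $\tau$ changes the distribution by $O(N^2\tau)$, as one sees by coupling the units. The class therefore has a $\delta/4$-cover of cardinality $\exp O(N^2\log(N/\delta))$. Apply the minimum distance estimator of Yatracos (1985). ∎

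### 2.3 Noisy Parities

Fix a constant $\eta_0\in(0,1/2)$. The *LPN oracle* in dimension $n$ holds a uniform secret $s_*\in\mathbb F_2^n$. It returns independent pairs $(a,\langle a,s_*\rangle+e)$, where $a$ is uniform and $\Pr(e=1)=\eta_0$. The *null oracle* returns uniform pairs in $\mathbb F_2^n\times\mathbb F_2$.

The *LPN assumption* says that, for some such $\eta_0$, no polynomial-time algorithm distinguishes the two oracles with inverse polynomial advantage. This is equivalent to the hardness of finding $s_*$ (Blum et al., 1993; Katz et al., 2010). The best known running time is $2^{O(n/\log n)}$ (Blum et al., 2003).

### 2.4 Threshold Circuits

Consider a threshold gate $\mathbf 1[\ell(z)\ge\tau]$ with integer weights and threshold. A sigmoid unit with pre-activation $\Lambda(2\ell(z)-2\tau+1)$ agrees with it except with probability at most $e^{-\Lambda}$. We will construct threshold circuits of depth one and convert them in this way.

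No such gate computes the parity of two bits. Any parity constraint must therefore arise from the joint law of the outputs.

## 3 Results

Fix any $\varepsilon\in(0,1)$. Constants and degrees of polynomials may depend on $\varepsilon$ and $\eta_0$. We show that either part of the network, the weights or the prior, can make learning hard when the other part is known.

### 3.1 Known Prior

**Theorem 4.** *Under the LPN assumption there is no polynomial-time $\varepsilon$-learner for monotone networks with a uniform prior.*

The proof applies equally to depth-one circuits of threshold gates with fair inputs and non-negative integer weights of polynomial size.

### 3.2 Known Weights

Now the learner also receives $W$ and $c$, so that only the latent biases are unknown.

**Theorem 5.** *There is a polynomial $N(n)$ with the following property for all large $n$. Suppose that an $\varepsilon$-learner for monotone networks with known weights runs in time $T\le2^{n/2}$ on size $N(n)$. Then the LPN oracle in dimension $n$ can be distinguished from the null oracle in time $\operatorname{poly}(n,T)$ with advantage $\Omega((nT)^{-3})$.*

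In particular, the LPN assumption excludes polynomial time. If the ratio of time to advantage for LPN is at least $2^{n^{\Omega(1)}}$, then learning takes time $2^{N^{\Omega(1)}}$. For statistical queries no assumption is needed.

**Theorem 6.** *There is a $\gamma>0$ such that, for large $N$, every statistical query $\varepsilon$-learner for monotone networks with known weights that has tolerance $2^{-N^\gamma}$ makes more than $2^{N^\gamma}$ queries.*

### 3.3 Outline of the Proof

- We construct two weighted sums of independent bits with many equal moments. One is always even, and the other has uniform parity. We call such a pair a switch.
- We attach a switch to each vector of a public list. Modulo two, the resulting linear combination is a uniform word of the code spanned by the vectors that are switched on. After smoothing by an even random vector, it reveals essentially nothing except this word.
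- The visible units display the coordinates in unary. The code describes encrypted shares of a secret linear function, and further latent bits erase a random half of the ciphertexts.
- A learned sampler must produce consistent ciphertexts for erasure patterns absent from its training data. Someone who holds a few of the keys can check this, and so break the encryption.

Hiding a periodic structure under a smooth envelope is familiar from lower bounds for Gaussian mixtures (Diakonikolas et al., 2017; Bruna et al., 2021). Switches achieve it with independent bits alone.

## 4 Linear Codes from Sums of Independent Bits

### 4.1 Switches

A *Bernoulli sum* is a variable $\sum_iw_iz_i$ with independent bits $z_i$ and positive integer weights $w_i$. Its total weight is $\sum_iw_i$.

**Definition 7.** A *switch of order $r$ and weight $D$* is a pair of Bernoulli sums $X_{\rm on},X_{\rm off}$, each of total weight at most $D$, with the following properties. The sum $X_{\rm off}$ is always even, $X_{\rm on}$ is even with probability $1/2$, and every polynomial $f$ of degree at most $r$ satisfies
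$$\mathbb E[f(X_{\rm on})\mid X_{\rm on}\text{ even}]=\mathbb E[f(X_{\rm on})\mid X_{\rm on}\text{ odd}]=\mathbb Ef(X_{\rm off}).\tag{1}$$

Suppose that a Bernoulli sum $X$ contains more than $r$ fair bits of weight one. Every monomial in the expansion of $f(X)$ omits one of them. Averaging over that bit gives
$$\mathbb E\big[(-1)^Xf(X)\big]=0\qquad\text{whenever }\deg f\le r.\tag{2}$$
Thus $X$ has uniform parity, and conditioning on its parity does not change its first $r$ moments.

**Lemma 8.** *For every $r\ge1$ there is a switch of order $r$ and weight $2r$.*

**Proof.** Let $X_{\rm on}$ be the sum of $2r$ fair bits. Put $\theta_j=(2j-1)\pi/(4r)$, and let $X_{\rm off}=2\sum_{j=1}^rz_j$ with $\Pr(z_j=1)=\cos^2\theta_j$. We use the classical factorization
$$\frac{(1+x)^{2r}+(1-x)^{2r}}{4^r}=\prod_{j=1}^r\big(\sin^2\theta_j+x^2\cos^2\theta_j\big).$$
Indeed, both sides have degree $2r$, equal one at $x=1$, and vanish at the $2r$ points $\pm\mathrm i\tan\theta_j$. The left side is the generating function of $X_{\rm on}$ conditioned on being even. The right side is that of $X_{\rm off}$. These two laws coincide, and (2) gives the remaining properties. ∎

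Biased bits can be avoided at the price of a larger weight.

**Lemma 9.** *For every $r\ge1$ there is a switch of order $r$ and weight $4r\,8^r$ that uses only fair bits.*

**Proof.** Newton interpolation at $0,2,\dots,2r$ gives, for $\deg f\le r$,
$$f(1)=\sum_{j=0}^r\binom{1/2}{j}\sum_{i=0}^j(-1)^{j-i}\binom jif(2i).$$
The numbers $4^j\binom{1/2}{j}$ are integers, and $|\binom{1/2}{j}|\le1$. Hence there are integers $\kappa_1,\dots,\kappa_r$ with $\sum_i|\kappa_i|\le2\cdot8^r$ and
$$4^r=\sum_{i=1}^r\kappa_i(2i)^m\qquad\text{for }m=1,\dots,r.\tag{3}$$

Let $X_{\rm off}$ contain $\kappa_i$ fair bits of weight $2i$ for each positive $\kappa_i$. Let $X_{\rm on}$ contain $4^r$ fair bits of weight one, and $|\kappa_i|$ fair bits of weight $2i$ for each negative $\kappa_i$.

The $m$-th cumulant of a weighted sum of fair bits is that of one fair bit times the sum of the $m$-th powers of the weights. By (3), the two sums have the same first $r$ cumulants, and hence the same first $r$ moments. Together with (2), this proves (1). The case $m=1$ of (3) shows that their total weights are equal, and at most $2r\cdot2\cdot8^r$. ∎

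### 4.2 Smoothing

For an integer $R\ge3$, let $g=(g_1,\dots,g_d)$ have independent coordinates, each a sum of $R^5$ fair bits. Adding $g$ turns equality of moments into closeness in total variation. Estimates of this kind are standard for sums of indicators (Roos, 2000; Daskalakis and Papadimitriou, 2015).

**Lemma 10.** *Let $h,h'$ be random vectors in $\mathbb Z_{\ge0}^d$, independent of $g$, with coordinate sums at most $R$. If their mixed moments agree up to total degree $r$, then $\mathrm{TV}(h+g,h'+g)\le R^{-r}$.*

**Proof.** Let $\phi$ be the mass function of $g$. Write the unit shift in coordinate $i$ as $1+\Delta_i$. In multi-index notation, the mass function of $h+g$ is
$$\mathbb E\prod_i(1+\Delta_i)^{h_i}\phi=\sum_{|\alpha|\le R}\mathbb E\binom h\alpha\,\Delta^\alpha\phi.$$
The terms with $|\alpha|\le r$ are the same for $h$ and $h'$.

The law of $g_i$ is the $R$-fold convolution of $\psi=\mathrm{Bin}(R^4,1/2)$. By unimodality, $\|\Delta\psi\|_1=2\max\psi\le2/R^2$. Applying each difference to a separate convolution factor yields $\|\Delta^\alpha\phi\|_1\le(2/R^2)^{|\alpha|}$. Moreover,
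$$\sum_{|\alpha|=j}\binom h\alpha=\binom{h_1+\dots+h_d}{j}\le\frac{R^j}{j!}.$$
The total variation distance is therefore at most $\sum_{j>r}(2/R)^j/j!\le2\sum_{j>r}R^{-j}\le R^{-r}$. ∎

Fix a switch of order $r$ and weight $D$. Let $G\subseteq\{0,1\}^d$ be a set containing all unit vectors, and suppose that $R\ge D\sum_{v\in G}\|v\|_1$. For $S\subseteq G$ define
$$Y_S=\sum_{v\in G}X_v\,v+2g,\tag{4}$$
where the $X_v$ are independent copies of $X_{\rm on}$ for $v\in S$ and of $X_{\rm off}$ otherwise. Each coordinate of $Y_S$ is a Bernoulli sum. Modulo two, $Y_S$ is uniform on the span $C_S\subseteq\mathbb F_2^d$ of $S$.

We can imitate $Y_S$ from a word of $C_S$ without knowing $S$. Let $Z_0=\sum_vX'_v\,v$, where $v$ ranges over the elements of $G$ other than the unit vectors and the $X'_v$ are independent copies of $X_{\rm off}$. For $b\in\{0,1\}$, let $\mu_b$ be the law of $X_{\rm on}+2g_1$ conditioned on having parity $b$. For $\beta\in\{0,1\}^d$, put
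$$\widetilde Y(\beta)=Z_0+(\xi_1,\dots,\xi_d),\qquad\xi_i\sim\mu_{\beta_i},$$
with $Z_0,\xi_1,\dots,\xi_d$ independent.

**Proposition 11.** *If $\beta$ is uniform on $C_S$, then $\mathrm{TV}(Y_S,\widetilde Y(\beta))\le R^{-r}$.*

**Proof.** Condition on the parities of all $X_v$ in (4), and let $\beta$ be the resulting value of $Y_S$ modulo two. The $X_v$ remain independent. By (1), each has the same first $r$ moments as $X_{\rm off}$. Write $Z=\sum_vX_v\,v$.

We can also write $\widetilde Y(\beta)=Z'+2g$ with $Z'=\sum_{v\in G}X'_v\,v$. Here the coefficient of the $i$-th unit vector is a copy of $X_{\rm on}$ conditioned on parity $\beta_i$. All coefficients are again independent, with the same first $r$ moments as $X_{\rm off}$.

Thus $Z$ and $Z'$ have equal mixed moments up to degree $r$. Both are non-negative, are congruent to $\beta$ modulo two, and have coordinate sum at most $R$. Apply Lemma 10 to $(Z-\beta)/2$ and $(Z'-\beta)/2$, and average over the parities. ∎

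### 4.3 Noise

Fix a dyadic rational $\eta\in(\eta_0,1/2)$. The network will make a coordinate noisy by adding to it an independent bit $e$ with $\Pr(e=1)=\eta$. Let $\omega_b$ be the law of $\xi+e$ for $\xi\sim\mu_b$.

This integer addition affects the magnitude of the coordinate as well as its parity. We need to simulate it given only a noisy copy of $b$. We do so by the argument that shows randomized response to dominate every channel with bounded likelihood ratios (see Kairouz et al., 2015).

**Lemma 12.** *For all sufficiently large $R$ and all $D\le R$, there are distributions $\omega'_0,\omega'_1$, supported within the union of the supports of $\omega_0$ and $\omega_1$, such that*
$$\mathrm{TV}\big(\omega_b,\,(1-\eta_0)\omega'_b+\eta_0\omega'_{1-b}\big)\le e^{-R}\qquad\text{for }b=0,1.$$

**Proof.** By Hoeffding's inequality, each $\omega_b$ gives mass at most $2e^{-2R}$ to the complement of the window $|y-R^5|\le3R^3$.

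Let $\phi_1$ be the mass function of $g_1$, and let $y$ lie in the window. Then $\omega_b(y)$ is either $\eta$ or $1-\eta$ times an average of values $\phi_1(i)$ with $|i-y/2|\le R$. In this range
$$\frac{\phi_1(i+1)}{\phi_1(i)}=\frac{R^5-i}{i+1}=1+O(R^{-2}),$$
so these values agree within a factor $1+O(1/R)$. For large $R$ it follows that
$$\frac{\omega_{1-b}(y)}{\omega_b(y)}\le\frac{1-\eta}{\eta}\big(1+O(1/R)\big)\le\frac{1-\eta_0}{\eta_0}.$$

Consider the signed measures
$$\omega''_b=\frac{(1-\eta_0)\omega_b-\eta_0\omega_{1-b}}{1-2\eta_0}.$$
They have total mass one and satisfy $\omega_b=(1-\eta_0)\omega''_b+\eta_0\omega''_{1-b}$. They are non-negative on the window, so their negative parts have mass $O(e^{-2R})$. Let $\omega'_b$ be the normalized positive part of $\omega''_b$. ∎

For our two switches, the laws of $X_{\rm off}$ and the distributions $\mu_b,\omega'_b$ can be tabulated in time polynomial in $R$ and the number of digits required. We disregard the error of sampling from such tables, which can be made smaller than all other errors below.

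## 5 The Hard Networks

Fix a constant $L$ with $2^{-L}\le\varepsilon^2/16$. Let $n$ be large, and let $1\le k\le n$. We use either the switch of Lemma 8 with $r=n$, or that of Lemma 9 with $r=\lceil\log_2n\rceil$. In both cases $D$ is polynomial in $n$.

### 5.1 The Latent Layer

A *slot* is a pair $(j,i)\in[k]\times[3k]$, and $j$ is its *group*. A key collection $s$ consists of *master keys* $s^1,\dots,s^L$ and one *slot key* $s_{j,i}$ per slot, all in $\mathbb F_2^n$.

To draw a *record*, first draw independent fair bits $u_j^l$, for $j\in[k]$ and $l\in[L]$, and $t_{j,i}$, for every slot. We call the $u_j^l$ *shares*. A slot is *open* if $t_{j,i}=1$ and *closed* otherwise. The record consists of $t$ and the following equations $(a,b)$ over $\mathbb F_2$, each with its own uniform $a\in\mathbb F_2^n$.

- For each $l$ there is one *master equation*, with label
$$b=\langle a,s^l\rangle+u_1^l+\dots+u_k^l.$$
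- For each slot $(j,i)$ and each $l$ there are $n$ *slot equations*, with labels
$$b=\langle a,s_{j,i}\rangle+u_j^l+e.$$
The noise bits $e$ are independent and have rate $\eta_0$.

Each slot thus holds an LPN encryption of the shares of its group (cf. Gilbert et al., 2008). There are $E=L+3k^2Ln$ equations. We call their $d=(n+1)E$ bits the *entries* of the record.

Let $G\subseteq\{0,1\}^d$ consist of the following vectors:

1. All unit vectors.
2. For each equation and each $m\in[n]$, the vector with ones at its entries $a_m$ and $b$.
3. For each $(j,l)$, the vector with ones at the labels of all equations containing $u_j^l$.

They have at most $d+2nE+2E=3d$ ones in total. We take $R=3Dd$, and note that $R\ge n^2$.

The keys determine a subset $S\subseteq G$. It contains all vectors of type 3. For each equation and each $m$, it contains the unit vector of $a_m$ if the $m$-th bit of the equation's key is zero, and the corresponding vector of type 2 otherwise. In a uniform linear combination of $S$, the coefficients play the roles of the shares and of the bits $a_m$. Hence a uniform word of $C_S$ is distributed as the entries of a record without noise.

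The latent layer consists of the bits defining $Y_S$, the bits $t_{j,i}$, and a constant number of further fair bits for each slot equation.

### 5.2 The Visible Layer

Put $H=R+2R^5+1$. The *display* of $t$ and $y\in\{0,\dots,H\}^d$ is the binary string consisting of $t$ and one block
$$\big(\mathbf 1[y_m\ge1],\dots,\mathbf 1[y_m\ge H]\big)$$
for each entry $m$, where the blocks of closed slots are replaced by zeros. We *read* an entry from any string of this length as the parity of the number of ones in its block.

Define a randomized map $\Phi$ from records to strings. For each entry, with value $\beta$, it draws an integer from $\omega'_\beta$ if the entry is the label of a slot equation, and from $\mu_\beta$ otherwise. It adds $Z_0$ to the resulting vector and returns the display. Let $q_s$ be the law of $\Phi$ applied to a random record with keys $s$.

The map $\Phi$ takes polynomial time and does not use the keys. Each entry influences only its own block, and entries of closed slots have no influence on the output.

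**Proposition 13.** *There is a polynomial $N(n)$, independent of $k$ and $s$, such that the following hold for large $n$.*

1. *Some monotone network of size $N(n)$ has a distribution $p_s$ with $\mathrm{TV}(p_s,q_s)\le n^{-r}$.*
2. *For the switch of Lemma 9, this network has a uniform prior. For the switch of Lemma 8, its parameters $W,c$ are independent of $s$ and computable in polynomial time.*
3. *Under $q_s$, the joint law of $t$ and the entries read from the master equations and open slots is within $n^{-r}$ of that in a record with noise rate $\eta$.*

**Proof.** Take $Y_S$, add an independent bit of rate $\eta$ to each coordinate that is the label of a slot equation, and form the display. Call its law $p_s^\circ$. Reading from $p_s^\circ$ gives exactly the record distribution in item 3. By Proposition 11, followed by Lemma 12 in each noisy coordinate,
$$\mathrm{TV}(p_s^\circ,q_s)\le R^{-r}+de^{-R}.\tag{5}$$
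This proves item 3.

We next realize $p_s^\circ$ by threshold gates. Each coordinate $y$ of $Y_S$ is a non-negative integer linear form in the latent bits, so $\mathbf 1[y\ge v]$ is such a gate.

For a noisy coordinate, choose a constant power of two $K$ with $\eta K\in\mathbb Z$. Let $U$ be uniform on $\{0,\dots,K-1\}$, written as a sum of fair bits with weights $1,2,\dots,K/2$. The bit $e=\mathbf 1[U\ge(1-\eta)K]$ has rate $\eta$. Checking the cases $y\ge v$, $y=v-1$ and $y\le v-2$ gives
$$\mathbf 1[y+e\ge v]=\mathbf 1[Ky+U\ge Kv-\eta K].$$

To silence the blocks of a closed slot we use one large weight, a device also found in Montúfar (2015). All gates so far have the form $\mathbf 1[\ell\ge\tau]$ with $\tau\ge1$. If $B$ is the sum of the weights of $\ell$, then
$$t_{j,i}\,\mathbf 1[\ell\ge\tau]=\mathbf 1[\ell+Bt_{j,i}\ge\tau+B].$$
Further gates copy the bits of $t$. This is a depth-one circuit of polynomial size, with non-negative weights of polynomial size. Convert it to sigmoid units as in Section 2.4, with $\Lambda=n^2$.

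With Lemma 9, all latent bits are fair. With Lemma 8, give every $X_v$ both sets of latent bits: $2r$ of weight one and $r$ of weight two. The set that is needed receives its prescribed biases, which are $O(\log n)$ in absolute value. The other set receives bias $-n^2$. The keys then affect only the latent biases.

The conversion and the unused bits add at most $2N(n)e^{-n^2}$ to (5). Since $R\ge n^2$ and $r\le n$, the total is at most $n^{-r}$ for large $n$. ∎

## 6 The Cost of Learning

### 6.1 Valid Strings

For a string $x$, let $\iota_j(x)$ be the index of the first open slot in group $j$, or $\infty$ if there is none. Let
$$I=\Big\{i\in[3k]^k:\ \sum_ji_j\le3k\Big\}.$$
Taking partial sums identifies $I$ with the $k$-element subsets of $[3k]$, so $|I|\le8^k$. A collection $X$ of strings *covers* $i\in I$ if some string of $X$ has all the slots $(1,i_1),\dots,(k,i_k)$ open.

Given the keys and $X$, call $x$ *valid* if three conditions hold:

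- **(a)** $\iota(x)\in I$.
- **(b)** $X$ does not cover $\iota(x)$.
- **(c)** Every master equation read from $x$ has $a\ne0$ and is satisfied by the decoded shares. The decoded share $u_j^l$ is the majority of $b+\langle a,s_{j,\iota_j(x)}\rangle$ over the $n$ equations for $l$ in slot $(j,\iota_j(x))$, with ties resolved to zero.

Let $V$ be the set of valid strings.

**Lemma 14.**

1. *If $X$ consists of $T$ independent draws from $q_s$, then $\mathbb E_X\,q_s(V^c)\le e^{-k/6}+T2^{-k}+o(1)$, uniformly in $s$ and $k$.*
2. *Fix $x$, $X$ and the slot keys. For uniform master keys, $x$ is valid with probability at most $2^{-L}$.*

**Proof.** The bits $t_{j,i}$ are fair and independent. Condition (a) therefore fails with the probability of fewer than $k$ successes in $3k$ fair trials, which is at most $e^{-k/6}$. A fixed tuple is covered by each string of $X$ with probability $2^{-k}$. By item 3 of Proposition 13 and Hoeffding's inequality, the probability that (a) holds and (c) fails is at most
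$$L2^{-n}+kLe^{-2n(1/2-\eta)^2}+n^{-r}=o(1).$$

For the second claim, the decoded shares do not depend on the master keys. Each of the $L$ master equations with $a\ne0$ prescribes a non-trivial linear form in its own key. ∎

### 6.2 Learning from Samples

An evaluator can be tested on fresh data, but a sampler offers no direct test of that kind. We let the reduction guess a tuple of slots and choose their keys itself, so that it can verify a string that uses this tuple. Such guessing is common in security proofs for message authentication (e.g., Kiltz et al., 2011).

**Proposition 15.** *Let $T\le\min\{2^{n/2},n^{r-1}\}$ and $k=\lceil\log_2(nT)\rceil$. For large $n$, an $\varepsilon$-learner for the networks $p_s$ with running time $T$ yields an LPN distinguisher with running time $\operatorname{poly}(n,T)$ and advantage at least $\varepsilon^2/(16(2nT)^3)$.*

**Proof.** Note that $k\le n$. The distinguisher proceeds as follows.

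1. It chooses $i^*\in I$ uniformly and calls the slots $(j,i_j^*)$ *targets*. It chooses uniform master keys, a second independent set of *decoy* master keys, and uniform vectors $s'_{j,i}\in\mathbb F_2^n$.

2. It creates records by drawing the shares, $t$ and the master equations itself. It also draws the equations of each target slot itself, with key $s'_{j,i}$. For each equation of any other slot, it requests a fresh pair $(a,b)$ from the oracle and uses
$$\big(a,\ b+\langle a,s'_{j,i}\rangle+u_j^l\big).$$

3. It applies $\Phi$ to $T$ such records and runs the learner on the resulting collection $X$.

4. It forms a candidate string $\hat x$. If the learner returns a sampler, $\hat x$ is one draw from it. If the learner returns an evaluator, the distinguisher applies $\Phi$ to one more record and deletes the $L$ blocks of the master labels, leaving a partial string $w$. It enumerates the $(H+1)^L$ completions of $w$ by unary blocks and draws $\hat x$ among them with probability proportional to $\hat p$. If this is undefined, it takes a fixed completion.

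5. Let $A$ be the event that $\iota(\hat x)=i^*$ and $\hat x$ is valid. Let $A'$ be the same event with the decoy master keys. Both can be checked, since the only slot keys involved are those of the targets. The distinguisher accepts with probability $(1+\mathbf 1_A-\mathbf 1_{A'})/2$.

As $L$ is constant, this takes time $\operatorname{poly}(n,T)$.

*The null oracle.* Condition on $i^*$, the vectors $s'_{j,i}$, and the bits $t$ of the training records. If $X$ covers $i^*$, neither $A$ nor $A'$ occurs.

Otherwise every training record has a group $j$ whose target slot is closed. The equations in the other slots of that group are uniform and independent of the shares. Among the entries that influence $\Phi$, the shares $u_j^1,\dots,u_j^L$ therefore affect only the master labels. They make these labels uniform and independent of the master keys and of the other such entries. Hence $X$ is independent of the master keys.

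The partial string $w$ does not involve the master keys either. So $(X,\hat x)$ is independent of both the master keys and the decoys, and $\Pr(A)=\Pr(A')$. The acceptance probability is exactly $1/2$.

*The LPN oracle.* The records now have the correct distribution, with key $s'_{j,i}$ in the target slots and key $s'_{j,i}+s_*$ in the others. For every $i^*$ these keys are independent and uniform. Thus $i^*$ is independent of $(s,X,\hat x)$, and by item 2 of Lemma 14,
$$\Pr(A)=\frac{\Pr(\hat x\in V)}{|I|},\qquad\Pr(A')\le\frac{2^{-L}}{|I|}.\tag{6}$$

The law of $X$ is within $Tn^{-r}\le1/n$ of that of $T$ samples from $p_s$. The learner therefore succeeds with probability at least $1/2-1/n$. On success, put
$$O=\sum_{x\in V}\min\{q_s(x),\hat p(x)\}\ \ge\ \varepsilon-n^{-r}-q_s(V^c),$$
and on failure put $O=0$. By item 1 of Lemma 14 and the choice of $k$, we have $\mathbb EO\ge\varepsilon/2-o(1)$.

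We claim that, given the keys, $X$ and the learner's output, the candidate is valid with probability at least $O^2$. On failure there is nothing to prove. For a sampler the probability is $\hat p(V)\ge O\ge O^2$.

For an evaluator, let $q_s(w)$ be the probability of the partial string $w$. Let $\hat p(w)$ be the total $\hat p$-mass of its unary completions, and let $\rho(w)$ be the probability that the chosen completion is valid. Since $q_s$ is supported on strings with unary blocks, the Cauchy–Schwarz inequality gives
$$O\le\sum_w\min\{q_s(w),\hat p(w)\rho(w)\}\le\sum_w\sqrt{q_s(w)\rho(w)\,\hat p(w)}\le\Big(\sum_wq_s(w)\rho(w)\Big)^{1/2}.$$
This proves the claim.

It follows that $\Pr(\hat x\in V)\ge(\mathbb EO)^2\ge\varepsilon^2/4-o(1)$. By (6) and the choice of $L$, the acceptance probability is at least $1/2+\varepsilon^2/(16|I|)$ for large $n$. Finally, $|I|\le8^k\le(2nT)^3$. ∎

**Proof of Theorem 4.** Use the switch of Lemma 9 with $r=\lceil\log_2n\rceil$. By Proposition 13, the networks are monotone and have a uniform prior. A polynomial-time learner has $T=n^{O(1)}$ on size $N(n)$. Proposition 15 then applies for large $n$ and contradicts the LPN assumption. For threshold circuits, use $p_s^\circ$ and (5) in place of $p_s$. ∎

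**Proof of Theorem 5.** Use the switch of Lemma 8 with $r=n$. By Proposition 13, the distinguisher can compute $W,c$ without the keys and hand them to the learner. Apply Proposition 15. ∎

### 6.3 Learning from Statistical Queries

**Proof of Theorem 6.** Use the switch of Lemma 8 with $r=k=n$. Fix the slot keys, and choose the master keys uniformly. The parameters $W,c$ do not depend on this choice.

Let $\nu$ be the joint law of a record and its shares after the master labels have been replaced by independent fair bits. It does not depend on the master keys. Writing $(a^l,b^l)$ for the master equations, define
$$\chi_{l,s^l}=(-1)^{b^l+\langle a^l,s^l\rangle+\sum_ju_j^l}.$$
The true joint law has density $\prod_l(1+\chi_{l,s^l})$ with respect to $\nu$. The products $\prod_{l\in J}\chi_{l,s^l}$ are orthonormal under $\nu$, as $J$ ranges over the non-empty subsets of $[L]$ and $(s^l)_{l\in J}$ over all choices of keys.

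For a query $f$, let $\bar f$ be the average of $f\circ\Phi$ over the randomness of $\Phi$. Then
$$\mathbb E_{q_s}f-\mathbb E_\nu\bar f=\sum_{J\ne\emptyset}\mathbb E_\nu\Big[\bar f\prod_{l\in J}\chi_{l,s^l}\Big].$$
By the Cauchy–Schwarz and Bessel inequalities, the mean square of this difference over the master keys is at most $2^{L-n}$. Also $\mathrm{TV}(p_s,q_s)\le n^{-n}$. Hence $\mathbb E_\nu\bar f$ is a permissible answer at tolerance $2^{-n/3}$, except with probability at most $2^{L+2-n/3}$.

Run a learner that makes at most $2^{n/4}$ queries, giving it these answers. Its queries and its output $\hat p$ are independent of the master keys. With probability $1-o(1)$ all answers are permissible. In that case the run agrees with one against a legal oracle that gives these answers whenever it can.

Define $V$ with $X$ empty. By Lemma 14, $p_s(V)=1-o(1)$, whereas $\mathbb E\,\hat p(V)\le2^{-L}$. Success requires $\hat p(V)\ge\varepsilon-o(1)$. By Markov's inequality, the learner succeeds with probability at most $\varepsilon/16+o(1)<1/2$. It therefore fails its guarantee for some keys.

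For a given size $N$, choose the largest $n$ with $N(n)\le N$. Then $n=N^{\Omega(1)}$, and the theorem follows. ∎

## 7 Conclusions

Sigmoid belief networks with one layer of weights have polynomial sample complexity, but under LPN they cannot be learned in polynomial time. Non-negative weights do not remove the obstacle. Neither does knowledge of the prior or of the weights, nor the freedom to return an arbitrary sampler. Efficient algorithms for this model must rely on further assumptions.

Our networks have large fan-in and carefully chosen parameters, so the results do not address constant fan-in or random weights. We have not optimized the degree of $N(n)$. There is also a quantitative gap between our two settings. With a uniform prior, our switches of polynomial weight have only logarithmic order, and the reduction covers running times up to $N^{\Theta(\log N)}$. We do not know whether networks with a uniform prior and small integer weights can be learned in quasipolynomial time.
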